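# A Short Proof of Gonzaga's $O(n^3L)$ Bound for Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof that Gonzaga's barrier algorithm takes $O(\sqrt n\,L)$ iterations and $O(n^3L)$ arithmetic operations. The setting is his: the feasible set lies in a simplex whose center is feasible, and operations are counted in exact arithmetic. The algorithm and its step size are unchanged. Every iterate is the exact minimizer of a weighted barrier function. One algebraic identity gives the new weights after a step with an outdated Hessian, and one telescoping sum counts the rank-1 updates. The proof uses neither the central path nor the exact Newton step, and needs no Taylor estimate or duality theorem.

## 1 Introduction

Two ideas lie behind the bound of $O(n^3L)$ operations for linear programming. Karmarkar [5] observed that a component of the scaling needs to be refreshed only after it has drifted by a constant factor, and that each refresh is a rank-1 update. Renegar [11] reduced the number of iterations to $O(\sqrt n\,L)$ by following the central path. Gonzaga [2] and Vaidya [16] independently combined the two.

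The difficulty in combining them is that the steps are no longer Newton steps. Gonzaga compares three points: the minimizer of the barrier function, the result of an exact Newton step, and the point actually computed. His main result, Theorem 5.3 of [2], comes after sixteen lemmas and four other theorems.

For exact Hessians, much shorter arguments were soon found by Tseng [15] and by Roos and Vial [14]. Elementary primal-dual accounts appear in [3] and [9]. These arguments spend $O(n^3)$ operations per iteration, and so give $O(n^{3.5}L)$ in total.

Reaching $O(n^3L)$ has required a further layer of analysis. Roos [12] added partial updating to the method of [14]. The textbook version of this approach [13, Chapter 17] introduces a modified proximity measure and compares it with the exact one. The primal-dual proofs [6, 10] control a primal step, a dual step, their product, and the errors due to the approximate scaling. Potential reduction [1, 17] needs estimates of the logarithm and separate primal and dual steps.

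Recent methods are faster when fast matrix multiplication is allowed, but they use more machinery. The tutorial [7] uses a hyperbolic cosine potential and loses a factor $\log n$ in the number of iterations. The randomized algorithm of [4] uses coordinate mirror descent, and with ordinary matrix multiplication its cubic bound has extra logarithmic factors.

We show that for Gonzaga's own algorithm the further layer is unnecessary. The step actually computed can be analyzed directly, and the outdated Hessian adds just one term to an identity.

**What is borrowed:** The algorithm is from [2], and weighted barrier functions appear in Megiddo [8]. In primal-dual language, our invariant is the usual neighborhood $\|xs/\epsilon-e\|\le\rho$ of [6, 10, 14, 15]. When the Hessian is exact, Lemma 2.3 reduces to the argument of Tseng and of Roos and Vial. These two papers and [12] are the closest earlier work. We have not had access to the text of [12], and our comparison with that approach refers to [13].

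Charging the updates to the $\ell_1$ length of the steps is Karmarkar's idea, also used in [1, 2]. The final rounding to a vertex is standard. Our contribution is the direct treatment of the inexact step, together with a count of the updates in the same variables, which needs no logarithms.

### 1.1 The problem

The problem is

$$
\text{minimize } c'x \quad\text{subject to}\quad Ax=b,\quad x\ge 0, \tag{1}
$$

where $A$ is an $m\times n$ matrix, $m<n$, the data are integers, and $c\ne0$. We take $A$ to have rank $m$, since redundant rows can be removed in $O(n^3)$ operations. Let $e$ be the vector of ones, and put

$$
S=\{x \mid Ax=b,\ x>0\},\qquad N=\{h\mid Ah=0\}.
$$

**Assumptions:** As in [2, Section 1.1], we assume throughout that $e$ is feasible and that $e'x=n$ for every feasible $x$. Thus an optimal vertex $x^*$ exists, and $e'h=0$ for all $h\in N$. A reduction of general problems to this form can be found in [9, Section 4].

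**Input length:** $L$ is the total number of bits in the data, an entry $a$ taking at least $1+\log_2(1+|a|)$ bits. Hence $n\le L$ and $\|c\|_1\le 2^L$. Every minor of $A$ has absolute value at most $\prod_{i,j}(1+|a_{ij}|)\le 2^L$.

**Notation:** A prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm. For vectors, $uv$, $u/v$ and $v^{-1}$ are taken componentwise. We use the Cauchy–Schwarz inequality and the bounds $\|uv\|\le\|u\|_\infty\|v\|$ and $\|v\|_1\le\sqrt n\,\|v\|$.

### 1.2 Outline of the proof

The algorithm keeps a point $x\in S$, a penalty multiplier $\epsilon$, and a scaling vector $d$ close to $x$. Each iteration multiplies $\epsilon$ by $1-\sigma$ and adds a step $v$ to the scaled point $y=x/d$. The whole analysis is written in terms of $y$ and $v$.

Section 2 shows that $v$ is short and preserves an invariant. Section 3 applies this by induction. Section 4 counts the operations and proves the main theorem.

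Throughout, $\rho$ and $\sigma$ are numbers with

$$
0<\rho\le 0.05,\qquad 0<\sigma\le\rho/\sqrt n . \tag{2}
$$

The number $\rho$ occurs only in the analysis.

## 2 Weights, scalings, approximate Newton steps

### 2.1 Weights

**Definition 2.1** *Let $x\in S$ and $\epsilon>0$. A vector $w$ is a weight vector for $(x,\epsilon)$ if*

$$
c'h=\epsilon\,w'(h/x)\qquad\text{for all } h\in N. \tag{3}
$$

*The pair $(x,\epsilon)$ is centered if it has a weight vector with $\|w-e\|\le\rho$.*

For positive $w$, equation (3) says that $x$ minimizes $c'x-\epsilon\sum_i w_i\log x_i$ over $S$. This explains the name, but we use only the equation. Its first consequence is a bound on the cost.

**Lemma 2.2** *If $(x,\epsilon)$ is centered, then $c'x-c'x^*\le(1+\rho)\,n\epsilon$.*

**Proof:** Take $h=x-x^*$ in (3). Since $x^*/x\ge0$ and $0<w_i\le1+\rho$,

$$
c'x-c'x^*=\epsilon\,w'(e-x^*/x)\le\epsilon\,w'e\le(1+\rho)\,n\epsilon. \qquad\blacksquare
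$$

### 2.2 The step

Given $d>0$, let $D=\operatorname{diag}(d)$, and let $P_d$ be the orthogonal projection onto the null space of $AD$. This null space is $\{h/d\mid h\in N\}$. The step from $(x,\epsilon)$ with scaling $d$ is

$$
y=x/d,\qquad \epsilon_+=(1-\sigma)\epsilon,\qquad v=P_d\!\left(y^{-1}-\frac{dc}{\epsilon_+}\right),\qquad x_+=d\,(y+v). \tag{4}
$$

It is the Newton step for the barrier function with multiplier $\epsilon_+$, except that the Hessian is evaluated at $d$ instead of $x$. The next lemma is the core of the paper.

**Lemma 2.3** *Suppose that $(x,\epsilon)$ is centered and $\|y-e\|_\infty\le0.1$. Then $\|v\|\le2.5\rho$, the point $x_+$ lies in $S$, and $(x_+,\epsilon_+)$ is centered.*

**Proof:** By the definition of a projection, $dv\in N$, and $y^{-1}-dc/\epsilon_+-v$ is orthogonal to $h/d$ for every $h\in N$. That is,

$$
c'h=\epsilon_+\,(y^{-1}-v)'(h/d)\qquad\text{for all } h\in N. \tag{5}
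$$

*The step is short.* Let $w$ be a weight vector for $(x,\epsilon)$ with $\|w-e\|\le\rho$. Putting $h=dv$ in both (3) and (5) gives $w'(v/y)=(1-\sigma)(y^{-1}-v)'v$. Therefore

$$
(1-\sigma)\|v\|^2=(e-w-\sigma e)'(v/y)\le(\rho+\sigma\sqrt n)\,\frac{\|v\|}{0.9}.
$$

By (2), $\|v\|\le 2\rho/(0.9\cdot0.95)\le2.5\rho\le1/8$. In particular $y+v>0$, so $x_+=x+dv\in S$.

*The new weights are close to $e$.* Since $h/d=(y+v)(h/x_+)$, equation (5) says that

$$
w_+=(y^{-1}-v)(y+v)=e+(y^{-1}-y-v)\,v \tag{6}
$$

is a weight vector for $(x_+,\epsilon_+)$. For $0.9\le t\le1.1$ we have $|t^{-1}-t|\le1/4$. Hence

$$
\|w_+-e\|\le\left(\tfrac14+\tfrac18\right)\|v\|\le\tfrac38\cdot2.5\rho<\rho. \qquad\blacksquare
$$

With an exact Hessian we have $y=e$, and (6) becomes $w_+=e-v^2$, the identity behind [14, 15]. The outdated Hessian contributes only the term $(y^{-1}-y)v$.

## 3 The algorithm

The following is Algorithm 4.2 of [2], where our $x^k$ and $d^k$ are called $z^k$ and $\tilde z$.

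**Algorithm 3.1** *Given $\sigma$, $\epsilon_0$ and $\delta$ with $0<\delta\le\epsilon_0$.*

> $k:=0$, $x^0:=e$.
>
> Repeat
>
> 1. Choose $d^k>0$ with $\|x^k/d^k-e\|_\infty\le0.1$.
> 2. Obtain $(x^{k+1},\epsilon_{k+1})$ from $(x^k,\epsilon_k)$ by the step (4) with scaling $d^k$.
> 3. $k:=k+1$.
>
> Until $\epsilon_k<\delta$.

Let $K$ be the number of iterations performed.

**Theorem 3.2** *Assume (2) and $\epsilon_0\ge\|c\|/\rho$. For any admissible choice of the scalings, every pair $(x^k,\epsilon_k)$ is centered, every step satisfies $\|v\|\le2.5\rho$, and*

$$
K\le1+\frac1\sigma\ln\frac{\epsilon_0}{\delta},\qquad c'x^K-c'x^*<(1+\rho)\,n\delta .
$$

**Proof:** Since $e'h=0$ on $N$, the vector $w=e+c/\epsilon_0$ is a weight vector for $(e,\epsilon_0)$, and $\|w-e\|\le\rho$. The first two claims follow from Lemma 2.3 by induction. The bound on $K$ follows from $\delta\le\epsilon_{K-1}\le\epsilon_0\exp(-\sigma(K-1))$. The bound on the cost is Lemma 2.2 with $\epsilon_K<\delta$. $\blacksquare$

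**Choosing the scaling:** A component of $d$ is changed only when it reaches the tolerance in line 1. This is procedure 4.5 of [2].

**Algorithm 3.3** *Updates of the scaling.*

> Set $d^0:=e$. Once $x^{k+1}$ is known, let
>
> $$J_k:=\{\,j \;:\; |x_j^{k+1}/d_j^k-1|\ge0.1\,\}.$$
>
> Set $d_j^{k+1}:=x_j^{k+1}$ for $j\in J_k$, and $d_j^{k+1}:=d_j^k$ for $j\notin J_k$.

These scalings satisfy line 1 by construction.

## 4 Complexity of the algorithm

From now on the scalings are those of Algorithm 3.3. Let $T=\sum_{k<K}|J_k|$ be the total number of component updates.

**Lemma 4.1** *Under the hypotheses of Theorem 3.2, $T\le25\rho\sqrt n\,K$.*

**Proof:** Let $\Phi_k=\|x^k/d^k-e\|_1$. The step adds $v$ to $x/d$, so it raises this sum by at most $\|v\|_1\le2.5\rho\sqrt n$. Each update then replaces a term of size at least $0.1$ by zero. Thus

$$
\Phi_{k+1}\le\Phi_k+2.5\rho\sqrt n-0.1\,|J_k| .
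$$

Sum over $k<K$, and use $\Phi_0=0$ and $\Phi_K\ge0$. $\blacksquare$

The passage from a nearly optimal point to an optimal one is standard, and is left implicit in [2]. We include it for completeness.

**Lemma 4.2** *Given $x\in S$ with $c'x-c'x^*<2^{-2L}$, an optimal vertex can be found in $O(n^3)$ operations.*

**Proof:** Maintain a set $Z$ of indices at which $x$ vanishes, and a basis of $V=\{h\in N\mid h_j=0 \text{ for } j\in Z\}$. Initially $Z$ is empty, and the basis comes from Gaussian elimination.

While $V\ne\{0\}$, take a basis vector $h$, with its sign chosen so that $c'h\le0$. Since $e'h=0$, it has a negative component. Move $x$ along $h$ as far as $x\ge0$ allows, possibly by zero. Then $x_j=0$ for some $j$ with $h_j<0$. Add $j$ to $Z$, replace every other basis vector $g$ by $g-(g_j/h_j)h$, and discard $h$.

Each round takes $O(n^2)$ operations, lowers $\dim V$ by one, and does not increase the cost. When $V=\{0\}$, the point $x$ is a vertex. By Cramer's rule, the cost of any vertex is a fraction with denominator at most $2^L$. Two distinct vertex costs therefore differ by at least $2^{-2L}$, so this vertex is optimal. $\blacksquare$

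The main result, which contains Theorem 5.3 of [2], now follows by adding up the work.

**Theorem 4.3** *Let problem (1) satisfy the assumptions of Section 1.1. Fix a constant $\alpha\in(0,0.05]$; the value in [2] is $\alpha=0.005$. Run Algorithm 3.1 with the updates of Algorithm 3.3, using*

$$
\sigma=\alpha/\sqrt n,\qquad \epsilon_0=100\|c\|,\qquad 0<\delta\le1,\qquad \ln(1/\delta)=O(L).
$$

*Then the algorithm stops after $O(\sqrt n\,L)$ iterations, $O(nL)$ rank-1 updates and $O(n^3L)$ arithmetic operations. Its output $x^K$ is feasible, and:*

*(i) If $\alpha=0.005$ and $\delta\le2^{-L}/(1.015\,n)$, as in [2], then $c'x^K-c'x^*<2^{-L}$.*

*(ii) If $\delta\le2^{-2L}/(2n)$, then $O(n^3)$ further operations give an optimal vertex.*

**Proof:** Theorem 3.2 applies with $\rho=\max\{\alpha,0.01\}$. Its cost bound gives (i) and, together with Lemma 4.2, gives (ii). Since $\ln(\epsilon_0/\delta)=O(L)$, it also gives $K=O(\sqrt n\,L)$. Lemma 4.1 then gives $T=O(nL)$.

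To carry out the steps, store $B=M^{-1}$, where $M=AD^2A'$ is positive definite. The first inverse takes $O(n^3)$ operations. Given $B$, the formula

$$
P_d\,g=g-DA'BADg
$$

computes the step (4) by matrix-vector products, in $O(n^2)$ operations.

Updating one component $d_j$ replaces $M$ by $M+\gamma aa'$, where $a$ is column $j$ of $A$ and $\gamma$ is the change in $d_j^2$. By the Sherman–Morrison formula, the new inverse is

$$
B-\frac{\gamma\,(Ba)(Ba)'}{1+\gamma\,a'Ba}.
$$

The denominator equals $\det(M+\gamma aa')/\det M$, which is positive. This update also takes $O(n^2)$ operations. The total is therefore

$$
O(n^3+n^2K+n^2T)=O(n^3L). \qquad\blacksquare
$$

Square roots occur only in the parameters. They can be avoided by using $\lceil\sqrt n\,\rceil$ and $\|c\|_1$ in place of $\sqrt n$ and $\|c\|$, since the hypotheses of Theorem 3.2 are inequalities.

Like Theorem 5.3 of [2], Theorem 4.3 counts arithmetic operations. The separate remark in [2] on the number of bits of precision is quoted there from [16], and we do not reprove it.

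## 5 Conclusion

**What was removed:** Lemma 2.3 replaces the estimates in [2] on changes of norm, quadratic approximation, the motion of the central path, and the error in the Newton direction. Lemma 4.1 replaces the component-by-component analysis of logarithms between consecutive updates. Both savings come from staying in the coordinates of the outdated scaling. There the step is an exact orthogonal projection, and it is simply added to the vector $x/d$ that triggers the updates.

The constants also improve. With Gonzaga's parameters we may take $\rho=0.01$. This gives a cost error of at most $1.01\,n\epsilon_k$ and $T\le0.25\sqrt n\,K$, against $1.015\,n\epsilon_k$ and $\sqrt n\,K$ in [2]. Theorem 4.3 also allows $\sigma$ to be ten times larger than his.

**The central path:** The proof never uses the fact that the iterates stay near the central path, but this too follows from (3). Let $(x,\epsilon)$ be centered with weight vector $w$. Let $\hat x$ minimize $c'x-\epsilon\sum_i\log x_i$ over $S$, so that $(\hat x,\epsilon)$ has weight vector $e$. Put $h=\hat x-x$ and $u=h/x$. Applying (3) at both points gives $w'u=\sum_i u_i/(1+u_i)$, and hence

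$$
\frac{\|u\|^2}{1+\|u\|}\le\sum_i\frac{u_i^2}{1+u_i}=(e-w)'u\le\rho\,\|u\| .
$$

Thus $\|u\|\le\rho/(1-\rho)$, and

$$
\|(x-\hat x)/\hat x\|\le\frac{\|u\|}{1-\|u\|}\le\frac{\rho}{1-2\rho}.
$$

For $\rho=0.01$ this is below the bound $0.015$ of [2, Theorem 4.3]. The proximity estimate on which the original proof rests is therefore a corollary of the present one.
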